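# THE PRICE OF RANDOM SEARCH: UNDER A MARGIN, GUESS-AND-CHECK LOSES THE SQUARE ROOT OF A LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guess-and-Check (G&C) draws classifiers from a fixed prior until one fits the data. On a Gaussian mixture with margin parameter $\gamma$, its error from $m$ examples was recently shown to be $\Theta(1/(\gamma^2m))$. This is also the rate that margin maximization guarantees on *every* distribution with margin $\gamma$. We ask whether the margin alone gives random search the same guarantee.

It does not, and we determine the gap. In dimension $d$, the worst-case error of a uniformly random interpolating halfspace has order

$$\frac1m\min\left\{m,\; d,\; \frac{\sqrt d}{\gamma},\; \frac{\sqrt{\log(e+\gamma^2m)}}{\gamma^2}\right\}$$

for all $\gamma$ below an absolute constant. The upper bound holds with high probability and improves on the known volume bounds. It also shows that G&C is an optimal PAC learner for halfspaces. The lower bound holds for every prior over linear classifiers, and for majority votes of uniformly random interpolators.

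## 1 INTRODUCTION

The volume hypothesis holds that over-parameterized models generalize because most of their interpolating solutions do. Its standard test is Guess-and-Check, which samples parameters until the training error is zero and so involves no optimizer (Chiang et al., 2023; Peleg & Hein, 2024).

Anonymous (2026) compares G&C with gradient descent (GD) under the margin assumption. In a two-Gaussian model, that work proves that GD has exponentially small error, while G&C has error $\Theta(1/(\gamma^2m))$. A union bound loses a logarithm here, and a careful Gaussian computation is needed to remove it.

The rate that remains is the minimax rate for learning with margin $\gamma$. It is attained by the maximum-margin classifier, to which GD converges in direction (Soudry et al., 2018). Thus G&C, whose solutions have little margin, meets on this model the guarantee usually credited to maximizing the margin. We ask whether this is a general fact. *If all we know about the data is that it has a margin, is a random interpolator as good as the maximum-margin one? If not, can a better prior close the gap?*

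**Our Contribution** We determine the worst-case error of G&C, up to absolute constants, in the dimension, the margin and the sample size. Write $\Lambda=\log(e+\gamma^2m)$. In high dimension the result compares with known guarantees as follows.

| Classifier | Worst-case error |
|---|---|
| Maximum margin | $\Theta(1/(\gamma^2m))$ |
| **G&C, uniform or best linear prior (this work)** | $\Theta(\sqrt\Lambda/(\gamma^2m))$ |
| G&C, bound from volume arguments | $O(\Lambda/(\gamma^2m))$ |
| Arbitrary separator with training margin $\gamma$ | $\Theta(\Lambda/(\gamma^2m))$ |

The upper bound comes from a deterministic leave-one-out inequality for the cone of interpolators. The same inequality gives error $O((d+\log(1/\delta))/m)$ with no margin at all. The lower bound comes from a distribution with a common group and a rare group, where fitting the first forces random search to misclassify the second.

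**Related Work** Blum (2005) studied random halfspaces as weak learners under a margin. Guarantees for random interpolators usually go through the prior mass of the interpolating set (McAllester, 1999; Herbrich & Graepel, 2002; Buzaglo et al., 2024). Anonymous (2026) refines this to a count of prediction patterns, and estimates the mass by Šidák's inequality. We adapt that estimate in Lemma 2. Inserted in either bound, it gives the third row of the table.

Sharper results concern specific models. Theisen et al. (2021) study equicorrelated data. Chen & El Alaoui (2026) prove a large deviation principle for the performance of a random interpolator and compare its typical value with that of GD. Haussler et al. (1994) obtain error $O(d/m)$ on average over a target drawn from the prior. Our bounds hold for every target and input distribution.

An arbitrary interpolating halfspace has a guarantee of order $d\log(m/d)/m$ (Blumer et al., 1989). An arbitrary large-margin separator has the guarantee in the last row, and its logarithm cannot be removed (Grønlund et al., 2020; Larsen & Schalburg, 2025). For the maximum-margin classifier, Bousquet et al. (2020) and Hanneke & Kontorovich (2021) removed these two logarithms, with optimal confidence, using stable compression. To our knowledge, neither logarithm had been reduced for G&C in the worst case.

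Our upper bound follows the plan of the classical leave-one-out analysis of support vector machines (Vapnik, 1998), with the posterior mean in place of the optimal weight vector. The expansion of this mean in the training examples is known from Gaussian process classification (Opper & Winther, 2000). Our passage to high probability is an averaged form of the stable compression argument.

## 2 SETUP

We consider homogeneous linear classifiers in $\mathbb R^d$, $d\ge2$. Rescaling an input does not change their predictions, so we take $\|x\|=1$. A labeled example $(x,y)\sim\mathcal D$ enters only through $z=yx$. Counting ties as errors, the population loss and the interpolating set of a sample $S=(z_1,\dots,z_m)$ are

$$L_{\mathcal D}(\theta)=\Pr[\langle\theta,z\rangle\le0],\qquad \mathcal I(S)=\{\theta:\langle\theta,z_i\rangle>0\ \text{for all } i\}.$$

Logarithms are natural. We write $\phi$, $\Phi$ and $\overline\Phi$ for the standard normal density, distribution function and upper tail.

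### 2.1 GUESS-AND-CHECK (G&C)

Given a prior $P$, G&C draws $\theta_1,\theta_2,\ldots\sim P$ independently and returns the first draw $\widehat\theta$ in $\mathcal I(S)$. If there is none, we set $\widehat\theta=0$. A *linear prior* is any distribution on $\mathbb R^d$, and the *uniform prior* is uniform on the sphere.

Let $p(S)=P(\mathcal I(S))$, and let $S^{-i}$ be $S$ without its $i$-th example. When $p(S)>0$, define

$$\ell_i(S)=1-\frac{p(S)}{p(S^{-i})}.$$

This is the probability that G&C, run on $S^{-i}$, misclassifies $z_i$.

### 2.2 MARGIN

The margin of a sample is $\gamma(S)=\max_{\|w\|=1}\min_i\langle w,z_i\rangle$. It is a property of the data, and the margin of $\widehat\theta$ may be far smaller. Let $\mathcal M(d,\gamma)$ be the set of distributions for which some unit vector $w$ satisfies $\langle w,z\rangle\ge\gamma$ almost surely. Our bounds are stated in terms of

$$B(d,\gamma,m)=\min\left\{d,\ \frac{\sqrt d}{\gamma},\ \frac{\sqrt\Lambda}{\gamma^2}\right\},\qquad \Lambda=\log(e+\gamma^2m). \tag{1}$$

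For the maximum-margin classifier, the corresponding quantity is $\min\{d,\gamma^{-2}\}$.

## 3 THEORETICAL ANALYSIS

We first bound the error under the uniform prior, and then show that no linear prior does better. Formal statements and proofs are in Sections A and B.

### 3.1 GENERALIZATION BOUND FOR THE UNIFORM PRIOR

**Theorem 1 (Informal).** Every sample with margin at least $\gamma$ satisfies $\sum_i\ell_i(S)=O(B(d,\gamma,m))$.

This sum can be read from the search itself. The pattern that is wrong only at $z_i$ appears before the correct pattern with probability exactly $\ell_i(S)$. So $\sum_i\ell_i(S)$ is the expected number of patterns with a single mistake among the $N(S)$ distinct patterns counted by Anonymous (2026).

**Theorem 2 (Informal).** For every distribution, with probability $1-\delta$, if the sample is separable then

$$L_{\mathcal D}(\widehat\theta)=O\left(\frac{B(d,\gamma(S),m)+\log(1/\delta)}{m}\right).$$

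G&C therefore benefits from the best margin available on the sample without having to attain it. Since $B\le d$, it also has the optimal PAC sample complexity for halfspaces. The dimension-free part of the bound extends to every centered Gaussian process prior, including infinite-width network priors, with the margin measured in feature space (Section A.2).

### 3.2 A LOWER BOUND FOR EVERY LINEAR PRIOR

**Theorem 3 (Informal).** Let $\gamma$ be at most a small constant. For every linear prior, even one chosen with knowledge of $d$, $\gamma$ and $m$, some $\mathcal D\in\mathcal M(d,\gamma)$ has

$$\mathbb E\,L_{\mathcal D}(\widehat\theta)=\Omega\left(\min\left\{1,\frac{B(d,\gamma,m)}m\right\}\right).$$

Together, Theorems 2 and 3 locate the separation. For $d\le\gamma^{-2}$, random search is minimax optimal. For larger $d$ and $m\ge\gamma^{-2}$, it is worse than margin maximization by a factor of order $\sqrt{\min\{\gamma^2d,\Lambda\}}$.

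The intuition in high dimension is as follows. The hard distribution has two noisy clusters whose signed centers are negatively correlated. To fit the common cluster, a classifier must place its center about $\sqrt\Lambda$ noise deviations from the boundary. This pushes the rare cluster equally far to the wrong side. Each rare example undoes only $O(\gamma^2)$ of that displacement, because the first draw that classifies an example correctly gains little from that example's noise. A cluster with up to order $\sqrt\Lambda/\gamma^2$ training examples is therefore fitted without being learned.

## 4 STRESS TESTS

We examine two ways around the lower bound. Proofs are in Section C.

### 4.1 BEHAVIOR UNDER VOTING

Independent runs on the same sample fail on the same rare group, so combining them does not help.

**Proposition 1.** Let $\gamma\le1/180$. For some $\mathcal D\in\mathcal M(d,\gamma)$, every majority vote of uniform-prior G&C runs on $S$, including the vote of the entire posterior, has expected error at least $c\min\{1,B(d,\gamma,m)/m\}$. Here $c>0$ is an absolute constant.

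### 4.2 BEHAVIOR UNDER NONLINEAR PRIORS

Theorem 3 cannot extend to all priors, because a prior over nonlinear classifiers can encode a learning algorithm. The construction uses the one-pass compression scheme of Floyd & Warmuth (1995).

**Proposition 2.** For all $d$, $m$ and $0<\gamma\le1$, some finitely supported prior over nonlinear classifiers gives G&C expected error at most $5/(\gamma^2m)$ on every $\mathcal D\in\mathcal M(d,\gamma)$.

## 5 DISCUSSION

Under the margin assumption alone, volume accounts for all but a factor $\sqrt\Lambda$ of what optimization can guarantee. No reweighting of linear classifiers removes that factor. In our hard example the loss falls on a rare group, almost all of which is misclassified.

The hard distribution depends on $m$, and some such dependence is necessary. The inequality $\ell\le-\log(1-\ell)$ telescopes, as in Haussler et al. (1994). By Lemma 2, the expected errors under the uniform prior at sample sizes $0,\dots,m-1$ then sum to at most $2\Lambda/\gamma^2$. On a fixed distribution, the rate $1/(\gamma^2m)$ thus holds on average over logarithmic scales of $m$.

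The constants in our lower bound are poor, so it makes no prediction at the sample sizes where G&C can be run. We leave open the worst-case rate for margins close to one and for the priors of finite neural networks.

## A PROOFS FOR THE UNIFORM PRIOR

Only the direction of a draw matters, so we may take $P=\mathcal N(0,I_d)$. For a separable sample, let

$$\bar\theta=\mathbb E_{\theta\sim P}[\theta\mid\theta\in\mathcal I(S)].$$

### A.1 PROOF OF THEOREM 1

**Theorem 4.** Let $z_1,\dots,z_m,w$ be unit vectors in $\mathbb R^d$ with $\langle w,z_i\rangle\ge\gamma>0$ for all $i$. Under the uniform prior,

$$\sum_{i=1}^m\ell_i(S)\le\min\left\{2d,\ \frac{\sqrt{2\pi d}}{\gamma},\ \frac{\sqrt{8\pi\Lambda}}{\gamma^2}\right\}\le6B(d,\gamma,m).$$

We deduce the theorem from two lemmas, which are proved afterwards.

**Lemma 1.** There are $\alpha_1,\dots,\alpha_m\ge0$ such that $\bar\theta=\sum_i\alpha_iz_i$ and, for every $i$,

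$$\ell_i\le2\alpha_i\langle\bar\theta,z_i\rangle,\qquad \ell_i\le\sqrt{2\pi}\,\alpha_i. \tag{2}$$

**Lemma 2.** We have $\|\bar\theta\|^2\le\min\{d,\,2\log(1/p(S))\}$ and $\log(1/p(S))\le2\Lambda/\gamma^2$.

*Proof of Theorem 4.* Summing the first inequality in (2) gives $\sum_i\ell_i\le2\|\bar\theta\|^2\le2d$. The margin gives

$$\gamma\sum_i\alpha_i\le\langle w,\bar\theta\rangle\le\|\bar\theta\|,$$

so the second inequality in (2) yields $\sum_i\ell_i\le\sqrt{2\pi}\,\|\bar\theta\|/\gamma$. By Lemma 2, $\|\bar\theta\|\le\min\{\sqrt d,\,2\sqrt\Lambda/\gamma\}$. □

*Proof of Lemma 1.* The set $\mathcal I(S)$ is a nonempty open polyhedral cone. The standard Gaussian density $\phi_d$ satisfies $\theta\phi_d(\theta)=-\nabla\phi_d(\theta)$. By the divergence theorem,

$$\bar\theta=\frac1{p(S)}\sum_{H}n_H\int_H\phi_d,$$

where $H$ ranges over the facets of the cone and $n_H$ is the inward unit normal. Each $n_H$ equals some $z_i$. Assign each facet to one such index, set $\alpha_i=p(S)^{-1}\int_H\phi_d$ for that index, and set the other coefficients to zero. Then $\bar\theta=\sum_i\alpha_iz_i$.

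Since $\langle\bar\theta,z_i\rangle>0$, (2) holds when $\ell_i=0$. Suppose $\ell_i>0$, and note that $\ell_i<1$. Then $z_i$ is not repeated in the sample, and $z_i^\perp$ cuts the open cone $\mathcal I(S^{-i})$. The intersection is, up to its boundary, the facet assigned to $i$.

Let $f$ and $F$ be the density and distribution function of $T=\langle\theta,z_i\rangle$ under $P(\cdot\mid\mathcal I(S^{-i}))$. We have

$$F(0)=\ell_i,\qquad \alpha_i=\frac{p(S^{-i})f(0)}{p(S)}=\frac{f(0)}{1-\ell_i}.$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $f/\phi$, $f$ and $F$ are log-concave. The point $0$ lies in the interior of the support of $f$, where $f$ is continuous and $f/F$ is nonincreasing. For almost every $t>0$, therefore,

$$f(t)\le F(t)\frac{f(0)}{F(0)}\le\frac{f(0)}{\ell_i}.$$

Under $P(\cdot\mid\mathcal I(S))$, the variable $T$ has density $f_+=f\mathbf 1_{(0,\infty)}/(1-\ell_i)$. We have shown that

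$$f_+\le M:=\alpha_i/\ell_i\quad\text{almost everywhere}.$$

A nonnegative variable with density at most $M$ has mean at least $1/(2M)$. Here the mean is $\langle\bar\theta,z_i\rangle$, which proves the first inequality in (2).

For the second, take the upper semicontinuous version of $f_+$ and let $t_0$ be its maximizer. Since $\log f_+(t)+t^2/2$ is concave,

$$f_+(t)\le f_+(t_0)e^{-(t-t_0)^2/2}\le Me^{-(t-t_0)^2/2}.$$

Integrating gives $1\le\sqrt{2\pi}M$. □

*Proof of Lemma 2.* Conditioning a standard Gaussian on a cone does not change the law of its norm, so $\|\bar\theta\|^2\le\mathbb E\|\theta\|^2=d$. By Jensen's inequality,

$$e^{\|\bar\theta\|^2}\le\mathbb E\big[e^{\langle\bar\theta,\theta\rangle}\mid\mathcal I(S)\big]\le\frac{e^{\|\bar\theta\|^2/2}}{p(S)},$$

so $\|\bar\theta\|^2\le2\log(1/p(S))$.

To bound $p(S)$, set $b=\sqrt{2\Lambda}$, $u=(b/\gamma)w$, and

$$C=\{\theta:|\langle\theta,z_i\rangle|<b\text{ for all }i\}.$$

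Then $u+C\subseteq\mathcal I(S)$. Since $C$ is symmetric,

$$P(u+C)=e^{-\|u\|^2/2}\,\mathbb E[\mathbf 1_C(\theta)\cosh\langle u,\theta\rangle]\ge e^{-\Lambda/\gamma^2}P(C).$$

Šidák's inequality (1967) states that centered jointly Gaussian variables satisfy $\Pr(\forall i:|U_i|<b)\ge\prod_i\Pr(|U_i|<b)$. Together with $2\overline\Phi(b)\le e^{-b^2/2}$, it gives $P(C)\ge(1-e^{-\Lambda})^m$. Consequently,

$$\log\frac1{p(S)}\le\frac\Lambda{\gamma^2}+\frac m{e^\Lambda-1}\le\frac{\Lambda+1}{\gamma^2}\le\frac{2\Lambda}{\gamma^2}.\qquad\square$$

**When the square root disappears.** Let $I=\phi\circ\Phi^{-1}$. A density $f$ with $f/\phi$ log-concave satisfies $f\ge I(F)$ in the interior of its support (Bakry & Ledoux, 1996). Thus $\alpha_i\ge I(\ell_i)$, and the proof above also gives $\sum_iI(\ell_i)\le2\sqrt\Lambda/\gamma^2$.

Since $I(\ell)\sim\ell\sqrt{2\log(1/\ell)}$ as $\ell\to0$, the examples with $\ell_i\le e^{-\Lambda/2}$ contribute only $O(\gamma^{-2})$ to $\sum_i\ell_i$. The extra factor can arise only when the leave-one-out error is concentrated on a small part of the sample. This motivates the construction in Section B.

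### A.2 PROOF OF THEOREM 2

**Theorem 5.** Use the uniform prior. For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$ and G&C, either $S$ is not separable or

$$L_{\mathcal D}(\widehat\theta)\le\frac{24B(d,\gamma(S),m)+2\log(1/\delta)}m. \tag{3}$$

If $\mathcal D\in\mathcal M(d,\gamma)$, then also $\mathbb E\,L_{\mathcal D}(\widehat\theta)\le6B(d,\gamma,m)/m$.

Leave-one-out bounds usually control only the expectation. Theorem 4, however, holds for every subsample, and this is enough for an exponential tail.

**Lemma 3.** Let $P$ be any prior over classifiers. Let $\beta(S)$ be a permutation-invariant function such that, whenever $p(S)>0$, every subsample $S'$ of $S$ satisfies $\sum_i\ell_i(S')\le\beta(S)$. With probability at least $1-\delta$, either $p(S)=0$ or

$$L_{\mathcal D}(\widehat\theta)\le\frac{4\beta(S)+2\log(1/\delta)}m.$$

*Proof.* Let $n=\lceil m/2\rceil$, and let $S_j$ consist of the first $j$ examples. Below, a ratio with zero denominator is taken to be zero. Given $S$ with $p(S)>0$, the output has law $P(\cdot\mid\mathcal I(S))$. Integrating over the last $n$ examples gives

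$$\begin{aligned}
\mathbb E\left[\frac{p(S)}{p(S_{m-n})}e^{nL_{\mathcal D}(\widehat\theta)}\right]
&=\mathbb E\left[\frac1{p(S_{m-n})}\int_{\mathcal I(S)}e^{nL_{\mathcal D}}\,dP\right]\\
&=\mathbb E\left[\frac1{p(S_{m-n})}\int_{\mathcal I(S_{m-n})}(1-L_{\mathcal D})^ne^{nL_{\mathcal D}}\,dP\right]\le1.
\end{aligned}$$

By exchangeability, we may replace the ratio on the left by its average $\pi(S)$ over all orderings of the sample. Markov's inequality then gives, with probability at least $1-\delta$,

$$\pi(S)\,e^{nL_{\mathcal D}(\widehat\theta)}\le1/\delta. \tag{4}$$

Fix $S$ with $p(S)>0$. We may assume $\beta=\beta(S)\le m/4$, since otherwise the claimed bound exceeds one. Generate a random ordering by deleting uniformly random examples one at a time. Given the $j$ examples that remain and all earlier deletions,

$$\mathbb E\,\frac{p(S_j)}{p(S_{j-1})}=1-\frac1j\sum_i\ell_i(S_j)\ge1-\frac\beta j.$$

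For $j\ge m-n+1$ we have $j\ge n$, and $\beta/n\le1/2$. Conditioning successively in the telescoping product gives

$$\pi(S)\ge\prod_{j=m-n+1}^m\left(1-\frac\beta j\right)\ge\left(1-\frac\beta n\right)^n\ge e^{-2\beta}.$$

By (4), $nL_{\mathcal D}(\widehat\theta)\le2\beta+\log(1/\delta)$, and $n\ge m/2$. □

*Proof of Theorem 5.* Every subsample has margin at least $\gamma(S)$, and $B$ is nondecreasing in $m$. By Theorem 4, Lemma 3 applies with $\beta(S)=6B(d,\gamma(S),m)$. This proves (3).

For the expectation, let $S^+$ be a sample of size $m+1$. By exchangeability,

$$\mathbb E\,L_{\mathcal D}(\widehat\theta)=\frac{\mathbb E\sum_i\ell_i(S^+)}{m+1}\le\frac{6B(d,\gamma,m+1)}{m+1}\le\frac{6B(d,\gamma,m)}m.\qquad\square$$

**Gaussian process priors.** Suppose the prior is the law of $\operatorname{sign}(G)$ for a centered Gaussian process $G$ with positive variances. On a sample, the variables $y_iG(x_i)/\sqrt{\operatorname{Var}G(x_i)}$ have the same joint law as $\langle\theta,z_i\rangle$, for some unit vectors $z_i\in\mathbb R^m$ and $\theta\sim\mathcal N(0,I_m)$. Theorem 4 and Lemma 3 therefore give (3) with $d=m$, where $\gamma(S)$ is the margin of these normalized feature vectors.

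## B PROOF OF THEOREM 3

**Theorem 6.** There is an absolute constant $c>0$ such that, for all $d\ge2$, $m\ge1$, $0<\gamma\le1/180$ and every linear prior, some $\mathcal D\in\mathcal M(d,\gamma)$ satisfies

$$\mathbb E\,L_{\mathcal D}(\widehat\theta)\ge c\min\{1,B(d,\gamma,m)/m\}.$$

The main step is the following dichotomy, proved in Section B.2.

**Lemma 4.** There is an absolute constant $a_0$ with the following property. Let $0<\gamma\le1/180$, let $n\le d$ be a positive integer, and set

$$\sigma=180\gamma,\qquad a=\frac{\sigma\sqrt n}{100},\qquad k=\frac a{1000\sigma^2}.$$

Assume $a\ge a_0$ and $m\ge2e^{a^2}k$. For every linear prior there is a distribution $\mathcal D\in\mathcal M(d,\gamma)$ with a mixture component, the *rare group*, of mass at least $0.9k/m$, such that with probability at least $19/20$ one of the following holds:

1. $L_{\mathcal D}(\widehat\theta)\ge e^{a^2/4}k/m$.
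2. The accuracy of $\widehat\theta$ on the rare group is at most $1/40$.

*Proof of Theorem 6.* Let $A=\min\{\gamma^2d,\Lambda\}$, so that $B=\min\{d,\sqrt A/\gamma^2\}$. Fix a sufficiently large absolute constant $A_0$.

Suppose $A>A_0$. Take $n=\lfloor A/(8\gamma^2)\rfloor\le d$. Then $a^2=3.24\gamma^2n$ lies between $A/3$ and $0.405A$. In particular $a\ge a_0$, and

$$2e^{a^2}k\le\frac{e^{2a^2}}{\gamma^2}\le\frac{e^{0.81\Lambda}}{\gamma^2}\le\frac{e^\Lambda-e}{\gamma^2}=m.$$

Lemma 4 applies, and either alternative gives $L_{\mathcal D}(\widehat\theta)\ge k/(2m)$. The claim follows because $k$ is within absolute constant factors of $\sqrt A/\gamma^2=B$.

Suppose $A\le A_0$. Then $B\le2\sqrt{A_0}\,n$ for $n=\min\{d,\lfloor\gamma^{-2}\rfloor\}\ge2$, and the standard lower bound suffices. Put mass $q=\min\{1/n,1/(2m)\}$ on each of $e_2,\dots,e_n$ and the remaining mass on $e_1$. Label these points by independent random signs. Every labeling has margin $n^{-1/2}\ge\gamma$.

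Each of $e_2,\dots,e_n$ is absent from the sample with probability at least $1/2$. Any learner then misclassifies it with probability at least $1/2$. Some labeling therefore gives expected error at least $(n-1)q/4\ge\min\{1,n/m\}/16$. □

### B.1 THE FIRST SUCCESSFUL DRAW DOES NOT OVERSHOOT

The best of many directions can be highly correlated with a Gaussian vector. The next lemma shows that the *first* direction to pass a low threshold is not, however the directions are ordered. This is the only property of G&C that the lower bound uses.

**Lemma 5.** Fix a finite or infinite sequence of unit vectors $u_j$ and real thresholds $c_j$. Let $v\sim\mathcal N(0,I_n)$, and let $J$ be the first index with $\langle u_j,v\rangle>c_j$, or $\infty$ if there is none. Then

$$\mathbb E\big[\langle u_J,v\rangle_+\,\mathbf 1\{J<\infty,\ c_J\le2\}\big]\le5.$$

*Proof.* Deleting the indices with $c_j>2$ can only increase the random variable in question. So assume $c_j\le2$ for all $j$.

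The function $M_j(v)=\max_{i\le j}\langle u_i,v\rangle$ is 1-Lipschitz. By Gaussian isoperimetry (Borell, 1975), it exceeds its median by $r>0$ or more with probability at most $\overline\Phi(r)$. The same bound holds for deviations below the median.

Fix $r>0$. Let $j_*$ be the first index for which the median of $M_j$ exceeds $2+r$, or $\infty$ if there is none. We split the event $\{J<\infty,\ \langle u_J,v\rangle>2+2r\}$ into three cases.

- If $J<j_*$, then $M_j>2+2r$ for some $j<j_*$. These events increase with $j$, and each has probability at most $\overline\Phi(r)$. So does their union.
- If $J=j_*$, then $\langle u_{j_*},v\rangle>2+2r$, which has probability at most $\overline\Phi(r)$.
- If $J>j_*$, then $M_{j_*}\le2$, which has probability at most $\overline\Phi(r)$.

Integrating the tail bounds the expectation by $2+6\int_0^\infty\overline\Phi(r)\,dr=2+6/\sqrt{2\pi}<5$. □

### B.2 PROOF OF LEMMA 4

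Throughout, $a_0$ is taken sufficiently large. Our distribution lives in the first $n$ coordinates. We replace each draw by its projection on these coordinates, normalized if it is nonzero. This changes no prediction, and now $\|\widehat\theta\|\in\{0,1\}$. We describe signed examples $z$ before normalization. The labeled example is $(yz/\|z\|,y)$ for an independent random sign $y$.

**The distribution.** Let $\rho=\sigma\sqrt n=100a$, and note that $\sigma\le1$ and $n\ge\rho^2$. For $g\in\mathbb R^n$, set

$$\mu=\rho e_1,\qquad \nu=-\mu+\sigma g.$$

An example is generated from a type and an independent noise vector $v\sim\mathcal N(0,I_n)$:

$$z=\begin{cases}
\nu+v&\text{with probability }k/m\quad(\text{rare}),\\
\mu+v&\text{with probability }e^{a^2}k/m\quad(\text{common}),\\
\mu&\text{otherwise}\quad(\text{filler}).
\end{cases} \tag{5}$$

We truncate this law to give it a margin. Let

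$$\Gamma=\left\{g:\ \tfrac12\sqrt n\le\|g\|\le2\sqrt n,\quad |g_1|\le\|g\|/16\right\}.$$

Since $n\ge10^4a_0^2$, this set has standard Gaussian measure at least $1/2$. For $g\in\Gamma$, the vector $w'=e_1+8g/\|g\|$ satisfies

$$\|w'\|\le9,\qquad \rho/2\le\langle w',\mu\rangle\le3\rho/2,\qquad \langle w',\sigma g\rangle\ge3\rho.$$

Hence $w=w'/\|w'\|$ has inner product at least $\rho/18$ with both $\mu$ and $\nu$.

Call an example *admissible* if it is a filler, or if $\langle w,v\rangle\ge-\rho/36$ and $\|v\|\le2\sqrt n$. Let $\mathcal D_g$ be the law (5) conditioned on admissibility. An admissible example has $\langle w,z\rangle\ge\rho/36$ and $\|z\|\le3\rho+2\sqrt n\le5\sqrt n$. Its normalized margin is at least $\sigma/180=\gamma$, so $\mathcal D_g\in\mathcal M(d,\gamma)$.

The noise violates one of the two conditions with probability at most

$$e^{-\rho^2/2592}+e^{-n/2}\le\eta:=2e^{-3a^2}.$$

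The rare group therefore has mass at least $(1-\eta)k/m\ge0.9k/m$. An example is inadmissible with probability at most $2e^{a^2}\eta k/m\le k/(2m)$. Conditioning thus multiplies the joint density of its type and noise by at most $e^{k/m}\le2$.

We use two experiments.

- Under $\mathbb P_0$, the vector $g$ is standard Gaussian and the sample is drawn from (5).
- Under $\mathbb P_1$, the vector $g$ is conditioned on $\Gamma$ and the sample is drawn from $\mathcal D_g$.

In both, G&C runs with independent draws from the given prior. The estimates above give

$$d\mathbb P_1/d\mathbb P_0\le2e^k. \tag{6}$$

**What success on both groups requires.** Consider the event

$$E=\{\langle\widehat\theta,\mu\rangle\ge a,\ \ \langle\widehat\theta,\nu\rangle\ge-2\}.$$

We show that $\mathbb P_1(E)\le1/20$. Let $R$ be the set of indices of the rare examples, and define

$$W=g-\sigma\sum_{i\in R}v_i.$$

Since $\mu+\nu=\sigma g$, on $E$ we have

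$$\sigma\langle\widehat\theta,W\rangle+\sigma^2\sum_{i\in R}\langle\widehat\theta,v_i\rangle\ge a-2\ge\frac{2a}3. \tag{7}$$

One of the two terms is therefore at least $a/3$.

**The first term.** Under $\mathbb P_0$ and given the types, $W$ and the sample are jointly Gaussian. For $i\in R$,

$$\operatorname{Cov}(W,z_i)=\sigma I_n-\sigma I_n=0,$$

and the covariance also vanishes for $i\notin R$. So, given the types, $W\sim\mathcal N(0,(1+\sigma^2|R|)I_n)$ is independent of the sample and the draws, and hence of $\widehat\theta$. As $|R|$ is binomial with mean $k$,

$$\mathbb E_0\,e^{\langle\widehat\theta,W\rangle/\sigma}\le\mathbb E_0\,e^{1/(2\sigma^2)+|R|/2}\le e^{1/(2\sigma^2)+k}.$$

Markov's inequality, (6) and the value of $k$ give

$$\mathbb P_1\left(\sigma\langle\widehat\theta,W\rangle\ge\frac a3\right)\le2\exp\left(-\frac1{\sigma^2}\left(\frac a3-\frac12-\frac a{500}\right)\right)\le2e^{-a/4}\le\frac1{50}. \tag{8}$$

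**The second term.** Under $\mathbb P_1$, fix $i$ and condition on $g$, on all the draws, and on all examples other than the $i$-th. Let $u_1,u_2,\dots$ be the nonzero draws that interpolate $S^{-i}$, in order. If example $i$ is rare, G&C returns the first $u_j$ with

$$\langle u_j,v_i\rangle>c_j:=-\langle u_j,\nu\rangle,$$

and returns zero if there is none. For a nonzero output, the condition $\langle\widehat\theta,\nu\rangle\ge-2$ says exactly that the selected threshold is at most $2$. The type and noise of example $i$ have density at most $2$ relative to their untruncated law. By Lemma 5,

$$\mathbb E_1\Big[\mathbf 1\{i\in R\}\,\mathbf 1\{\langle\widehat\theta,\nu\rangle\ge-2\}\,\langle\widehat\theta,v_i\rangle_+\Big]\le2\cdot\frac km\cdot5.$$

Summing over $i$ and applying Markov's inequality,

$$\mathbb P_1\left(E\ \text{ and }\ \sigma^2\sum_{i\in R}\langle\widehat\theta,v_i\rangle\ge\frac a3\right)\le\frac{30k\sigma^2}a=\frac3{100}. \tag{9}$$

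**Completing the proof.** By (7), (8) and (9), $\mathbb P_1(E)\le1/20$. Fix $g\in\Gamma$ with $\mathbb P_1(E\mid g)\le1/20$, and take $\mathcal D=\mathcal D_g$. Outside $E$ there are two cases.

If $\langle\widehat\theta,\mu\rangle<a$, an untruncated common example is misclassified with probability at least $\overline\Phi(a)$. Using $\overline\Phi(a)\ge a\phi(a)/(1+a^2)$,

$$L_{\mathcal D}(\widehat\theta)\ge\frac{e^{a^2}k}m\big(\overline\Phi(a)-\eta\big)\ge\frac{e^{a^2/4}k}m.$$

If $\langle\widehat\theta,\nu\rangle<-2$, the accuracy on the rare group is at most $\overline\Phi(2)/(1-\eta)\le1/40$. □

## C PROOFS FOR THE STRESS TESTS

### C.1 PROOF OF PROPOSITION 1

We follow the two cases in the proof of Theorem 6, enlarging $A_0$ if necessary. The argument for $A\le A_0$ applies to every learner.

For $A>A_0$, take the distribution that Lemma 4 provides for the uniform prior. By Theorem 5, $\mathbb E\,L_{\mathcal D}(\widehat\theta)\le6B/m\le Ck/m$ for an absolute constant $C$. By Markov's inequality, the first alternative of Lemma 4 has probability at most $Ce^{-a^2/4}\le1/20$. The expected accuracy of one run on the rare group is therefore at most

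$$\frac1{20}+\frac1{20}+\frac1{40}=\frac18.$$

A vote is correct at a point only if at least half of its weight is correct there. Its expected accuracy on the rare group is thus at most $1/4$. Its expected error is at least $\frac34\cdot0.9k/m$, which has order $B/m$. □

### C.2 PROOF OF PROPOSITION 2

Let $q_1,\dots,q_M$ be a $\gamma/2$-net of the unit sphere, and round each input to a nearest net point by a fixed rule. The rounded data have margin $\gamma/2$. In particular, examples rounded to the same point have the same label.

For $b\in\{0,1\}^M$, define a classifier $h_b$ by running the perceptron from zero through $q_1,\dots,q_M$.

- If $b_j=0$, label $q_j$ with the current prediction.
- If $b_j=1$, give $q_j$ the opposite label and update the perceptron with that label.

Order the strings lexicographically, and give the $t$-th classifier prior mass proportional to $(m+1)^{-t}$. Then G&C returns the first consistent classifier with probability at least $1-1/(m+1)$.

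Each bit freely determines one label, so the first consistent string is found greedily. It has $b_j=1$ exactly when $q_j$ carries a training example that the current perceptron misclassifies. On unit vectors with margin $\gamma/2$, the perceptron makes at most $4/\gamma^2$ mistakes (Novikoff, 1962). The string thus has at most $4/\gamma^2$ ones.

Deleting an example changes this string only if that example is the only one at a net point with $b_j=1$. On $m+1$ examples, the first-consistent rule therefore makes at most $4/\gamma^2$ leave-one-out errors. By exchangeability, the expected error of G&C is at most

$$\frac{4/\gamma^2}{m+1}+\frac1{m+1}\le\frac5{\gamma^2m}.\qquad\square$$
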